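# A Sharp Scaling Law for Prediction Risk in Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

How well does a model predict after training along a continuously changing stream of tasks? We answer this question up to constant factors for overparameterized linear regression with covariance eigenvalues of order $i^{-a}$. The stream consists of $n$ independent episodes, it is sampled $N$ times per unit time, and each sampled task is trained for time $s$. One formula gives the expected risk of the final model, uniformly in $n$, $N$ and $s$. Without label noise the best training time is $\Theta(1/N)$. It gives risk $n^{-\beta}$, where $\beta$ measures the smoothness of the target. Keeping $s$ fixed while $N$ grows changes the exponent. The distance to the true parameter then stops decreasing, yet for smooth targets the risk still decays, at rate $n^{-1/a}$. For rough targets the risk grows polynomially, although every update is a contraction. We also determine when label noise breaks the $1/N$ law, and show that interpolating between checkpoints removes the cost of overtraining.

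## 1 Introduction

A learner that watches a video or moves through an environment meets tasks that change continuously. Raising its sampling rate gives it more tasks, each closer to the previous one. Experiments on video streams indicate that frequent updates improve adaptation to the current scene and harm generalization (Carreira et al., 2024). Appendix B discusses earlier work.

Xu and Harish (2026) studied a fixed smooth transition cut into $N$ regression tasks. They proved that a training time of order $1/N$ per task maximizes the reduction in distance to the common solution. Much longer training rotates the error and barely shortens it. For prediction loss, they gave a transition on which the $1/N$ law fails, and proved under nondegeneracy conditions that it holds for at least one of the two directions of travel. These results concern a fixed path in a fixed dimension, and do not give the prediction loss as a function of experience.

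We ask: **How does prediction risk depend on the length of the stream, the sampling rate, and the training time per task?**

We consider random streams that return from time to time to a common task. Their average covariance has a power-law spectrum, so no dimension-free spectral gap is available. Our first theorem gives matching upper and lower bounds on the risk of the last iterate. The cost of training too long is governed by one number,
$$\Lambda_n=\min\{\tau,\;n^{1-1/a}\},\qquad \tau=N\min\{s,1\}\ge1 .$$

Our second theorem derives the optimal training time and describes the overtrained regime. In that regime, distance and risk behave differently. The length of the error is nearly conserved, while the risk falls, stalls or grows according to the smoothness of the target. Our third theorem shows that the overtrained trajectory still contains a good predictor.

**Contributions.**

- We determine the expected risk up to constants, for gradient flow, gradient descent, proximal updates and exact fitting.
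- We prove the $1/N$ law for prediction risk, in the order in which the tasks arrive. With label noise of variance $\sigma^2$, it holds exactly when $N\gtrsim\sigma^2n^\beta$.
- We find the exponent of the overtrained learner, which changes sign at $\beta=1-1/a$.
- We prove that averaging checkpoints divides the noiseless risk by $\Lambda_n$, and that a midpoint step after each episode restores the tuned rate.

## 2 Problem Setup

### 2.1 A continuous stream of regression tasks

An *episode* is a random integer $\ell\ge1$ together with a continuous, piecewise $C^1$ path of design matrices $X:[0,\ell]\to\mathbb R^{p\times d}$. The stream is a concatenation of i.i.d. episodes. Put
$$H=X^\top X,\qquad G=XX^\top,\qquad \Sigma=\frac{1}{\mathbb E\ell}\,\mathbb E\int_0^\ell H(t)\,dt .$$
Thus $\Sigma$ is the long-run average Hessian. For a vector or matrix $W$, write $\|W\|_\Sigma=\|\Sigma^{1/2}W\|_F$, and define $\|W\|_{\Sigma^{-1}}$ likewise. For $u\in\mathbb R^d$ let
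$$[u]=\sup_t\big(\|X(t)u\|+\|\dot X(t)u\|\big).$$

**(A1) Gradual change.** Almost surely $\mu I\preceq G(t)\preceq LI$ with $\mu>0$, and $\|\dot X(t)\|\le L$. Moreover $H(0)=H(\ell)=H_\circ$ for a deterministic matrix $H_\circ$.

A common endpoint is necessary for independent episodes to join continuously.

**(A2) Fourth moments.** $\mathbb E\ell\le K$, and $\mathbb E\,\ell^6[u]^4\le K\|u\|_\Sigma^4$ for all $u$.

For $v\in\ker H_\circ$, Kato transport is the solution of
$$\dot z=-X^\top G^{-1}\dot Xz,\qquad z(0)=v. \tag{1}$$
Since $(Xz)^{\cdot}=0$, we have $z(t)\in\ker H(t)$. Also $\dot z(t)\perp\ker H(t)$. Hence $Uv:=z(\ell)$ defines an orthogonal map of $\ker H_\circ$, the *holonomy* of the episode. It depends only on the stream.

**(A3) Random holonomy.** $\operatorname{Var}\langle u,Uv\rangle\ge K^{-1}\|u\|_\Sigma^2\|v\|_\Sigma^2$ for all $u,v\in\ker H_\circ$.

Section 4.2 verifies (A1)–(A3) for streams that interpolate between random examples.

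Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\Pi_k$ project onto the eigenvectors with index at least $k$. Let $w^\star$ be the true parameter and $v_0=w_0-w^\star$ the deterministic initial error. Fix
$$a>1,\qquad \alpha=1-1/a,\qquad 0<\beta\le1+\alpha .$$

**(A4) Power laws.** $K^{-1}i^{-a}\le\lambda_i\le Ki^{-a}$. Moreover $\|\Pi_kv_0\|_\Sigma^2\le Kk^{-a\beta}$ for all $k$, and $\|\Pi_kv_0\|_\Sigma^2\ge K^{-1}k^{-a\beta}$ for $k\le d/2$.

For example, squared coordinates of order $i^{-b}$ give $\beta=\alpha+b/a$. The value $\beta=\alpha$ corresponds to an error spread evenly over all directions.

### 2.2 Sequential training and prediction risk

Tasks are sampled at times $j/N$, with $N$ an integer. A sampled task has labels $y=Xw^\star+\xi$. The noise vectors are independent of each other and of the stream, with mean zero and covariance $\sigma^2I_p$, where $0\le\sigma\le1$.

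Training for time $s\in(0,\infty]$ performs
$$w\leftarrow w-X^\top G^{-1}\big(I-\psi(G)\big)(Xw-y).$$
With $h=\min\{s,1\}$, we require $\psi(0)=1$ and
$$\psi(\lambda)\ge0,\qquad K^{-1}h\le1-\psi(\lambda)\le Kh\qquad(\mu\le\lambda\le L).$$
For suitable $K$ this covers the following methods on the loss $\frac12\|Xw-y\|^2$:

- gradient flow, $\psi=e^{-s\lambda}$, including exact fitting at $s=\infty$;
- $k$ gradient steps of size $\eta\le1/L$, where $\psi=(1-\eta\lambda)^k$ and $s=\eta k$;
- the proximal update, $\psi=(1+s\lambda)^{-1}$.

Without noise, a task multiplies the error by the contraction $\psi(H)$.

Let $w_n$ be the model after $n$ episodes. Its prediction risk is the long-run average excess squared error,
$$R(w_n)=\|w_n-w^\star\|_\Sigma^2 .$$

All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $a,\beta,p,\mu,L,K$. Between symmetric matrices, these symbols refer to the positive semidefinite order.

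## 3 Training-Time Scaling of the Prediction Risk

### 3.1 The learning curve

Define
$$\tau=Nh,\qquad \Lambda_n=\max\{1,\min(\tau,n^\alpha)\},\qquad \Xi_n=\sum_{k=1}^nk^{-\beta}.$$
For $s\le1$, the number $\tau$ is the training time spent per unit of stream time.

**Theorem 1 (Risk of the final model).** Assume (A1)–(A4). There are constants $c_0>0$ and $N_0$ such that, for all $N\ge N_0$, $s\in(0,\infty]$ and $1\le n\le c_0d^a$,
$$
\mathbb E R(w_n)\;\asymp\;\sigma^2h+
\begin{cases}
(1+\tau n)^{-\beta}, & \tau\le1,\\[1mm]
\Lambda_n\,n^{-\beta}+\Lambda_n^2\,\Xi_n\,n^{-1-\alpha}, & \tau\ge1 .
\end{cases}
\tag{2}
$$

The condition $n\le c_0d^a$ expresses overparameterization: the stream is too short to resolve the weakest direction. It is in force throughout, as is $N\ge N_0$.

**Proof sketch.** One episode multiplies the error by a random matrix $\Phi$. For every $\tau\ge1$, the mean of $\Phi$ acts like a gradient step on $R$, and alone it would give the rate $n^{-\beta}$.

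For large $\tau$, however, $\Phi$ is nearly an isometry on $\ker H_\circ$. Of the squared error removed by the mean, only a fraction of order $1/\tau$ disappears. The fluctuations of $\Phi$ put the rest back, with covariance essentially proportional to $\Sigma$. A fraction of order $n^{-\alpha}$ lands in directions with $\lambda_i\le1/n$ and stays there. Each unit of error is therefore recycled about $(\tau^{-1}+n^{-\alpha})^{-1}\asymp\Lambda_n$ times. Appendix A gives the complete proof.

### 3.2 Optimal training time and the cost of overtraining

**Theorem 2 (Tuned and overtrained learners).** The following hold under the assumptions of Theorem 1.

(i) Use gradient flow, and let $n$ and $N$ exceed a constant. Every minimizer $s^\star\in[0,\infty]$ of $\mathbb ER(w_n)$ satisfies
$$s^\star\asymp\min\Big\{\frac1N,\ \big(\sigma^2(Nn)^\beta\big)^{-1/(1+\beta)}\Big\}.$$
The minimal risk is of order $n^{-\beta}+(\sigma^2/(Nn))^{\beta/(1+\beta)}$. In particular, $s^\star\asymp1/N$ when $\sigma=0$.

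(ii) If $\sigma=0$ and $\tau\ge n^\alpha$, then
$$
\mathbb ER(w_n)\asymp
\begin{cases}
n^{\alpha-\beta},&\beta<1,\\
n^{-1/a}\log(n+1),&\beta=1,\\
n^{-1/a},&\beta>1.
\end{cases}
$$

(iii) If $\sigma=0$, $\tau\ge1$ and $v_0\in\ker H_\circ$, then
$$\|v_0\|^2-\mathbb E\|w_n-w^\star\|^2\asymp\Lambda_n\Xi_n/\tau .$$

Part (ii) applies to exact fitting, and to any fixed $s$, once the sampling rate is high enough. The risk then decays if $\beta>\alpha$, stays of order one if $\beta=\alpha$, and grows if $\beta<\alpha$. In all three cases the progress in part (iii) tends to zero as $N\to\infty$.

**Proof idea.** Parts (i) and (ii) follow from (2), and part (iii) follows by summing the loss of squared length over episodes. Informally, an overtrained learner spreads its error evenly over the $n^{1/a}$ directions it has had time to reach. Error that starts in the strong directions is diluted. Error that starts in the weak directions is moved to where it affects predictions more. The proof is in Appendix A.7.

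## 4 Scope of the Scaling Law

### 4.1 Averaging and interpolating checkpoints

The cost of overtraining comes from fluctuations, so it can be reduced without changing $s$.

**Theorem 3 (Removing the cost).** Under the assumptions of Theorem 1, let $\sigma=0$ and $\tau\ge1$.

(i) The average $\bar w_n=n^{-1}\sum_{k=1}^nw_k$ satisfies
$$\mathbb ER(\bar w_n)\asymp n^{-\beta}+\Lambda_n\Xi_nn^{-1-\alpha}\asymp\mathbb ER(w_n)/\Lambda_n .$$
For $\beta<1$ this is of order $n^{-\beta}$, even when the risk of $w_n$ grows.

(ii) Suppose that after each episode the model is replaced by the midpoint of its values at the start and end of that episode. Its expected risk after $n$ episodes is then of order $n^{-\beta}$.

The proof is in Appendix A.8.

### 4.2 Streams that satisfy the assumptions

Let $e_\circ$ be a unit vector, which serves as an intercept feature. Let $Z\perp e_\circ$ be a centered random vector with $\|Z\|\le1$ and covariance $\Sigma_Z$. Assume that $\mathbb E\langle u,Z\rangle^4\lesssim(u^\top\Sigma_Zu)^2$, and that $\Sigma_Z$ has eigenvalues of order $i^{-a}$ on $e_\circ^\perp$.

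Start at $e_\circ$. At each positive integer time, independently choose the waypoint $e_\circ$ with probability $\pi\in(0,1)$, and otherwise choose $e_\circ+Z$ with a fresh copy of $Z$. Let $X(t)^\top$ interpolate the waypoints linearly. An episode ends whenever the first option is chosen.

**Proposition 1 (Interpolation between random examples).** This stream satisfies (A1)–(A3), and $\lambda_i\asymp i^{-a}$. The constants depend on $\pi$ and on the bounds assumed for $Z$, but not on $d$.

The proof is in Appendix A.9. Some condition like (A3) is needed. If every episode retraces its own path, then $U=I$. Lemma 1(d) then shows that, as $\tau\to\infty$, training only projects the error onto $\ker H_\circ$.

## 5 Discussion

For these streams, the $1/N$ law holds for prediction risk, and ignoring it changes the learning exponent. With label noise, the optimal budget $Ns^\star$ grows like $N^{1/(1+\beta)}$ before reaching a plateau.

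The results concern expected risk in linear models and do not identify leading constants. They use returns to a common task. Assumption (A2) also excludes feature maps whose weak directions oscillate much faster than their strong ones. We do not know the law for those features, for general mixing streams, or for networks that learn their features.

## A Proofs and Technical Details

**Relation to existing mathematical tools.** The comparison of long training with Kato transport follows Kato (1950), Avron et al. (2012), and Xu and Harish (2026). The factor $\min\{\tau,1/\tau\}$ in Lemma 1 is classical in adaptive filtering (Sondhi and Mitra, 1976). Splitting second moments into mean and fluctuation parts is standard for SGD (Zou et al., 2021). Lemma 3 uses the contour argument for Ritt operators (see Nagy and Zemánek, 1999). Lemma 5 is a matrix counterpart of renewal estimates with infinite mean (Garsia and Lamperti, 1962; Doney, 1997).

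The main difficulty is that the second-moment recursion is nearly critical, while its feedback term is known only up to constants. Iterating those bounds would lose an exponential factor. We control the total feedback through an exact balance of squared length, and then pass to individual times. All the estimates needed are proved below.

### A.1 Estimates for one episode

Take $c_0$ small enough that $c_0d^a\ge1$ forces $d>p$. "Large" means larger than a suitable constant. Until Appendix A.6 we take $\sigma=0$.

Put $\theta=\min\{\tau,1\}$. Let $Q(t)=X^\top G^{-1}X$ and $P(t)=I-Q(t)$, and abbreviate $P=P(0)$, $Q=Q(0)$. Since $\mu\|Qu\|^2\le[u]^2$, assumption (A2) gives $Q\lesssim\Sigma$. Consequently
$$P\Sigma P\lesssim\Sigma,\qquad \|Pu\|_\Sigma^2\ge\tfrac12\|u\|_\Sigma^2-C\|Qu\|^2. \tag{3}$$
We also have $\operatorname{tr}(P\Sigma)\ge\lambda_{p+1}\gtrsim1$. By (A2) and Cauchy–Schwarz,
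$$\mathbb E\,\ell^3[v]^2\lesssim\|v\|_\Sigma^2,\qquad \mathbb E\,\ell^6[u]^2[v]^2\lesssim\|u\|_\Sigma^2\|v\|_\Sigma^2. \tag{4}$$

Let $J=N\ell$, $t_j=j/N$, and $\Phi=\psi(H(t_J))\cdots\psi(H(t_1))$. Put $D=I-\mathbb E\,\Phi^\top\Phi$.

**Lemma 1 (One episode).** Under (A1) and (A2), for all $u,v$:

(a) $\mathbb E\langle u,(I-\Phi)v\rangle^2\lesssim\theta^2\|u\|_\Sigma^2\|v\|_\Sigma^2$.

(b) Both $D$ and $I-\mathbb E\,\Phi\Phi^\top$ are $\gtrsim\min\{\tau,\tau^{-1}\}\Sigma$.

(c) If $\tau\ge1$, then $D\lesssim Q+\tau^{-1}\Sigma$.

(d) If $\tau\ge1$, then $\mathbb E\langle u,(\Phi-UP)v\rangle^2\lesssim\tau^{-2}\|u\|_\Sigma^2\|v\|_\Sigma^2$.

*Proof.* Let $x_0=v$ and $x_j=\psi(H(t_j))x_{j-1}$. Write $X_j=X(t_j)$ and
$$\rho_j=\|X_jx_{j-1}\|,\qquad\bar\rho_j=\sup_{t_{j-1}\le t\le t_j}\|X(t)x_{j-1}\|.$$
The update rule gives $x_{j-1}-x_j=X_j^\top y_j$ with $\|y_j\|\lesssim h\rho_j$. It also gives
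$$\delta:=\|v\|^2-\|\Phi v\|^2\asymp h\sum_j\rho_j^2. \tag{5}$$

The formula for $Q(t)$ shows that $\|Q(t)v\|+\|\dot P(t)v\|\lesssim[v]$. The $j$th update is a contraction fixing $P(t_j)v$, so
$$\|x_j-P(t_j)v\|\le\|x_{j-1}-P(t_{j-1})v\|+C[v]/N .$$
Hence $\|x_j-v\|\lesssim\ell[v]$, and therefore $[x_j]\lesssim\ell[v]$. In particular $\bar\rho_j\lesssim\ell[v]$.

Since $X_jx_j=\psi(G(t_j))X_jx_{j-1}$, we also have $\bar\rho_{j+1}\le(1-ch)\bar\rho_j+C\ell[v]/N$. Thus
$$\bar\rho_j\lesssim(1-ch)^{j-1}\|Qv\|+\ell[v]/\tau. \tag{6}$$
The two bounds on $\bar\rho_j$ together give
$$h\sum_j\bar\rho_j\lesssim\theta\ell^2[v]. \tag{7}$$

(a) We have $|\langle u,v-\Phi v\rangle|\lesssim[u]\,h\sum_j\rho_j\lesssim\theta\ell^2[u][v]$. Apply (4).

(b) Cauchy–Schwarz and (5) give $\|x_j-v\|^2\lesssim h^2J\sum_i\rho_i^2\lesssim\tau\ell\delta$. Therefore
$$F:=\frac1N\sum_j\|X_jv\|^2\lesssim(\tau^{-1}+\tau)\ell^2\delta .$$
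The sum $F$ differs from $\int_0^\ell\|Xv\|^2dt$ by at most $2\ell[v]^2/N$. So $\mathbb EF\ge\frac12\|v\|_\Sigma^2$ for $N\ge N_0$. Also $\mathbb E\,\ell^2F\lesssim\|v\|_\Sigma^2$ by (4). Hence
$$\mathbb E\,\ell^{-2}F\ge(\mathbb EF)^2/\mathbb E\,\ell^2F\gtrsim\|v\|_\Sigma^2,$$
which proves the bound for $D$. This argument does not use the order of the tasks, so it applies to $\Phi^\top$ as well.

(c) By (5) and (6), $\delta\lesssim\|Qv\|^2+\ell^3[v]^2/\tau$. Apply (4).

(d) Since $h(J-1)\ge\tau-1$, (6) gives
$$|\langle Qu,\Phi v\rangle|\lesssim[u]\bar\rho_J\lesssim\ell[u][v]/\tau.$$

Let $z$ solve the differential equation in (1) with $z(\ell)=Pu$, so that $\langle z(0),v\rangle=\langle u,UPv\rangle$. The vector $y(t)=z(t)-P(t)u$ lies in $\ker H(t)$ and vanishes at $t=\ell$. It satisfies $\frac12\frac{d}{dt}\|y\|^2=-\langle y,\dot Pu\rangle$. Hence $\|z-u\|\lesssim\ell[u]$ and $\|\dot Xz\|\lesssim\ell[u]$.

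Because $\langle z(t_j),x_j\rangle=\langle z(t_j),x_{j-1}\rangle$, telescoping gives
$$\langle Pu,\Phi v\rangle-\langle u,UPv\rangle=-\sum_j\int_{t_{j-1}}^{t_j}\langle G^{-1}\dot Xz,\,Xx_{j-1}\rangle\,dt .$$
By (7), its absolute value is $\lesssim\ell[u]N^{-1}\sum_j\bar\rho_j\lesssim\ell^3[u][v]/\tau$. Apply (4). ∎

### A.2 The second-moment recursion

Let $B=\mathbb E\Phi$, $A=I-B$ and $\Delta=\Phi-B$. Define
$$\mathcal BM=BMB^\top,\qquad\mathcal NM=\mathbb E\,\Delta M\Delta^\top,\qquad\mathcal T=\mathcal B+\mathcal N .$$
Then $\mathcal TM=\mathbb E\,\Phi M\Phi^\top$. These maps preserve the positive semidefinite order, as do their adjoints for $\langle Y,M\rangle=\operatorname{tr}(YM)$. Put
$$r(M)=\operatorname{tr}(\Sigma M),\qquad q(M)=\operatorname{tr}(QM).$$

**Lemma 2 (Mean and fluctuation).** Let $Y,M\succeq0$.

(a) Both $\mathcal NM$ and $\mathcal N^*M$ are $\lesssim\theta^2r(M)\Sigma$.

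(b) $\|Av\|_{\Sigma^{-1}}\lesssim\theta\|v\|_\Sigma$ and $I-B^\top B\asymp\theta\Sigma$.

(c) If $\tau\ge1$, then $q(\mathcal SM)\lesssim\tau^{-2}r(M)$ for each $\mathcal S\in\{\mathcal T,\mathcal T^*,\mathcal B,\mathcal B^*\}$.

(d) There is a constant $\varepsilon>0$ with the following property. Call $M$ *admissible* if $q(M)\le\varepsilon r(M)$. For large $\tau$ and admissible $Y,M$,
$$\langle Y,\mathcal NM\rangle\gtrsim r(Y)r(M).$$

*Proof.* We have $\langle uu^\top,\mathcal N(vv^\top)\rangle=\operatorname{Var}\langle u,\Phi v\rangle$. Part (a) and the first claim of (b) therefore follow from Lemma 1(a). Also $I-B^\top B\preceq A+A^\top\lesssim\theta\Sigma$.

For bounded $\tau$, the lower bound in (b) follows from $I-B^\top B\succeq D$. For large $\tau$, write $B=\bar UP+E$ with $\bar U=\mathbb EU$. Lemma 1(d) and $\|Bv\|_\Sigma\lesssim\|v\|_\Sigma$ give
$$\|Bv\|^2\le\|\bar UPv\|^2+2\langle Bv,Ev\rangle\le\|\bar UPv\|^2+C\tau^{-1}\|v\|_\Sigma^2 .$$
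Summing (A3) over an orthonormal basis of $\ker H_\circ$ gives
$$\|Pv\|^2-\|\bar UPv\|^2=\mathbb E\|(U-\bar U)Pv\|^2\gtrsim\|Pv\|_\Sigma^2 .$$
Thus
$$\|v\|^2-\|Bv\|^2\ge\|Qv\|^2+c\|Pv\|_\Sigma^2-C\tau^{-1}\|v\|_\Sigma^2\gtrsim\|v\|_\Sigma^2,$$
where the last step uses (3).

For (c), note that $Q\Phi=Q(\Phi-UP)$ and $\Phi Q=(\Phi-UP)Q$. Lemma 1(d) gives the claim for $\mathcal T$ and $\mathcal T^*$, which dominate $\mathcal B$ and $\mathcal B^*$.

For (d), assumption (A3) and Lemma 1(d) give
$$\operatorname{Var}\langle u,\Phi v\rangle\ge c\|Pu\|_\Sigma^2\|Pv\|_\Sigma^2-C\tau^{-2}\|u\|_\Sigma^2\|v\|_\Sigma^2 .$$
Apply (3) and sum over rank-one decompositions of $Y$ and $M$. For large $\tau$ this yields
$$\langle Y,\mathcal NM\rangle\ge c\,r(Y)r(M)-C\big(q(Y)r(M)+r(Y)q(M)\big).$$
Take $\varepsilon=c/(4C)$. ∎

### A.3 Decay of the mean

By (A4), both pairs $(W,\zeta)=(v_0,\beta)$ and $(W,\zeta)=(\Sigma^{1/2},1+\alpha)$ satisfy $\|\Pi_kW\|_\Sigma^2\lesssim k^{-a\zeta}$, with the reverse bound for $k\le d/2$. In both cases $0<\zeta<2$.

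**Lemma 3 (Mean dynamics).** For either pair, $\|B^nW\|_\Sigma^2\lesssim(1+\theta n)^{-\zeta}$ for all $n\ge0$. If $c_0$ is small enough and $n\le4c_0d^a$, then every convex combination $\bar B$ of $I,B,\dots,B^n$ satisfies
$$\|\bar BW\|_\Sigma^2\gtrsim(1+\theta n)^{-\zeta}.$$

*Proof.* For $|z|>1$ and $x\in\mathbb C^d$, Lemma 2(b) gives
$$|x^*(z-B)x|\ge\|x\|^2-\|x\|\|Bx\|\ge\tfrac12\big(\|x\|^2-\|Bx\|^2\big)\gtrsim\theta\|x\|_\Sigma^2 .$$
Hence $\|(z-B)^{-1}x\|_\Sigma\lesssim\theta^{-1}\|x\|_{\Sigma^{-1}}$. The identity $(z-1)(z-B)^{-1}=I-(z-B)^{-1}A$ then gives
$$\|(z-B)^{-1}x\|_\Sigma\lesssim|z-1|^{-1}\|x\|_\Sigma.$$

On the circle $|z|=1+1/(n+1)$ we have $|z|^{n+2}\lesssim1$ and $\oint|z-1|^{-2}|dz|\lesssim n+1$. Use
$$\binom{n+k}{k}B^n=\frac1{2\pi i}\oint z^{n+k}(z-B)^{-k-1}dz$$
with $k=1$ and $k=2$. Together with $\|x\|_\Sigma\le\lambda_1\|x\|_{\Sigma^{-1}}$, this yields
$$\|B^nx\|_\Sigma\lesssim\|x\|_\Sigma,\qquad\|B^nx\|_\Sigma\lesssim(1+\theta n)^{-1}\|x\|_{\Sigma^{-1}}. \tag{8}$$

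Summation over dyadic blocks of indices gives $\|(I-\Pi_k)W\|_{\Sigma^{-1}}^2\lesssim k^{a(2-\zeta)}$, where $\Pi_k=0$ for $k>d$. Take $k=\lceil(1+\theta n)^{1/a}\rceil$. Applying the first bound in (8) to $\Pi_kW$ and the second to $(I-\Pi_k)W$ proves the upper bound.

For $j\le n$ we have $W-B^jW=A\sum_{i<j}B^iW$. Also, for every $k$,
$$\|\Pi_kAy\|_\Sigma\le\lambda_k\|Ay\|_{\Sigma^{-1}}\lesssim\theta k^{-a}\|y\|_\Sigma.$$
The upper bound just proved therefore gives, for $k\le d/2$,
$$\|\bar BW\|_\Sigma\ge\|\Pi_k\bar BW\|_\Sigma\ge ck^{-a\zeta/2}-Ck^{-a}(1+\theta n)^{1-\zeta/2}.$$
Choose $k=\lceil(K_1(1+\theta n))^{1/a}\rceil$. Since $\zeta<2$, a large constant $K_1$ makes the second term at most half of the first. A small $c_0$ then ensures $k\le d/2$. ∎

Write $M_0=v_0v_0^\top$. For $n\le4c_0d^a$, Lemma 3 gives
$$f_n:=r(\mathcal B^nM_0)\asymp(1+\theta n)^{-\beta},\qquad\kappa_n:=r(\mathcal B^n\Sigma)\asymp(1+\theta n)^{-1-\alpha}. \tag{9}$$
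The upper bounds hold for all $n$.

Let $g_n=\operatorname{tr}(\mathcal B^n\Sigma)$. For $\tau\ge1$, Lemma 2(b) gives $g_n-g_{n+1}\asymp\kappa_n$ and $g_n\to0$. Therefore
$$g_n\asymp(1+n)^{-\alpha}\qquad(\tau\ge1,\ n\le2c_0d^a). \tag{10}$$

### A.4 The total feedback

For $0\le n\le c_0d^a$ define
$$\nu_n=r(\mathcal T^n\Sigma)=r(\mathcal T^{*n}\Sigma),\qquad V_n=\sum_{k=0}^n\nu_k .$$
We use two exact identities. The first is the balance of squared length. The second expands $\mathcal T^n$ according to the last or first occurrence of $\mathcal N$:
$$\operatorname{tr}M=\operatorname{tr}(\mathcal T^nM)+\sum_{k<n}\langle D,\mathcal T^kM\rangle, \tag{11}$$
$$\mathcal T^n=\mathcal B^n+\sum_{k+l=n-1}\mathcal B^l\mathcal N\mathcal T^k=\mathcal B^n+\sum_{k+l=n-1}\mathcal T^l\mathcal N\mathcal B^k. \tag{12}$$

**Lemma 4 (Cumulative estimate).** $\theta V_n\lesssim\Lambda_n$. If $\tau\ge1$, then $V_n\asymp\Lambda_n$.

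*Proof.* Identity (11) with $M=\Sigma$ and Lemma 1(b) give $\theta V_n\lesssim\max\{1,\tau\}$. For the upper bound, it remains to prove $V_n\lesssim(1+n)^\alpha$ for large $\tau$.

Put $Y=\mathcal B^{*(n+1)}I$ and $M=\sum_{k\le n}\mathcal T^k\Sigma$. The matrices $\mathcal B^{*l}I$ decrease in $l$, because $B$ is a contraction. So (11) and (12) give
$$\operatorname{tr}\Sigma\ge\operatorname{tr}(\mathcal T^{n+1}\Sigma)\ge\langle Y,\mathcal NM\rangle .$$
Here $r(Y)=g_{n+1}$ and $q(Y)\lesssim\tau^{-2}g_n$, so $Y$ is admissible. Also $r(M)=V_n$ and $q(M)\lesssim1+\tau^{-2}V_n$. Thus either $V_n\lesssim1$ or $M$ is admissible. In the second case Lemma 2(d) gives $g_{n+1}V_n\lesssim1$. Now use (10).

For the lower bound, let $\tau\ge1$. Since $V_0=\operatorname{tr}\Sigma^2\asymp1$, assume $n\ge1$. Put $W_k=\mathcal T^k(P\Sigma P)$. Then $r(W_k)\lesssim\nu_k$ by (3). Moreover $q(W_0)=0$, and $q(W_k)\lesssim\tau^{-2}\nu_{k-1}$ for $k\ge1$.

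For $1\le j\le n$, Lemma 1(c), Lemma 2(a), (11) and (12) give
$$1\lesssim\operatorname{tr}W_0\lesssim g_j+\sum_{k<j}g_{j-1-k}\nu_k+\tau^{-1}V_n .$$
Average over $j$ and use (10) and $V_n\gtrsim1$. The result is $1\lesssim(n^{-\alpha}+\tau^{-1})V_n$. ∎

### A.5 From cumulative to pointwise estimates

**Lemma 5 (Pointwise estimate).** Let $\bar\nu_n=\Lambda_n^2(1+\theta n)^{-1-\alpha}$. Then $\nu_n\lesssim\bar\nu_n$. If $\tau\ge1$, then $\nu_n\asymp\bar\nu_n$.

*Proof. Upper bound.* Expand $\mathcal T^n$ into words in $\mathcal B$ and $\mathcal N$. The letters $\mathcal N$ cut each word into runs of $\mathcal B$, possibly empty. If the runs have lengths $j_0,j_1,\dots$, then $\sum_i(j_i+1)=n+1$. Marking one run therefore gives
$$(n+1)\mathcal T^n=\sum_{i+j+l=n}(j+1)\,\mathcal L_l\,\mathcal B^j\,\mathcal R_i .$$
Here $\mathcal L_0=\mathcal R_0=\mathrm{id}$, while $\mathcal L_l=\mathcal T^{l-1}\mathcal N$ and $\mathcal R_i=\mathcal N\mathcal T^{i-1}$ for $i,l\ge1$.

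Put $m_0=1$ and $m_i=\theta^2\nu_{i-1}$. By Lemma 2(a), both $\mathcal R_i\Sigma$ and $\mathcal L_i^*\Sigma$ are $\lesssim m_i\Sigma$. With Lemma 4 we obtain
$$(n+1)\nu_n\lesssim\sum_{i+j+l=n}(j+1)\kappa_j\,m_im_l,\qquad\sum_{i\le n}m_i\lesssim\Lambda_n .$$

Let $\Gamma=\max_{n\le c_0d^a}\nu_n/\bar\nu_n$, which is finite. Fix $\delta\in(0,1/8)$ and let $n\ge1/\delta$. By (9), the terms with $j\ge\delta n$ contribute at most $C\delta^{-2}(n+1)\bar\nu_n$.

In every other term, the larger of $i$ and $l$ is at least $n/4$. Its factor $m$ is therefore $\lesssim\theta^2\Gamma\bar\nu_n$. Summing over $j$ and the smaller index bounds these terms by a constant times
$$\Gamma\bar\nu_n\Lambda_n\,\theta^2\sum_{j<\delta n}(j+1)\kappa_j\ \lesssim\ \Gamma\bar\nu_n\,n^\alpha(1+\theta\delta n)^{1-\alpha}\ \lesssim\ \delta^{1-\alpha}\Gamma\,n\bar\nu_n .$$
The first inequality uses $\theta(j+1)\le1+\theta j$. Hence
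$$\nu_n/\bar\nu_n\le C\delta^{-2}+C\delta^{1-\alpha}\Gamma,$$
with $C$ independent of $\delta$.

Choose $\delta$ so that $C\delta^{1-\alpha}\le\frac12$. For $n<1/\delta$ we have $\nu_n\le\lambda_1\operatorname{tr}\Sigma\lesssim\bar\nu_n$. Therefore $\Gamma\lesssim1$.

*Lower bound.* Let $\tau\ge1$. If $\Lambda_n$ is bounded, then $\nu_n\ge\kappa_n$ suffices. So assume that $\Lambda_n$ is large, and hence that $\tau$ and $n$ are large.

Call $k\le n/5$ *good* if both $\mathcal T^k\Sigma$ and $\mathcal T^{*k}\Sigma$ are admissible. Put $V=V_{\lfloor n/5\rfloor}\asymp\Lambda_n$. By Lemma 2(c), the sum of $\nu_k$ over the remaining indices $k\le n/5$ is at most
$$\varepsilon^{-1}\sum_{k\le n/5}\big(q(\mathcal T^k\Sigma)+q(\mathcal T^{*k}\Sigma)\big)\lesssim1+\tau^{-2}V .$$
The good indices therefore carry at least $V/2$.

For good $k,l$, put $j=n-2-k-l>n/2$ and $M=\mathcal B^j\mathcal N\mathcal T^k\Sigma$. The matrix $\mathcal B^{*j}\Sigma$ is admissible by Lemma 2(c) and (9). Thus $r(M)\gtrsim\kappa_j\nu_k$ by Lemma 2(d). Since $q(M)\lesssim\tau^{-2}\kappa_{j-1}\nu_k$, the matrix $M$ is admissible too. A second application of Lemma 2(d) gives
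$$r(\mathcal T^l\mathcal N\mathcal B^j\mathcal N\mathcal T^k\Sigma)\gtrsim\nu_l\kappa_j\nu_k .$$

A word has at most one run longer than $n/2$, so different pairs $(k,l)$ involve disjoint sets of words. Every word contributes a nonnegative amount to $\nu_n$. Summing over good pairs gives $\nu_n\gtrsim n^{-1-\alpha}V^2$. ∎

### A.6 Proof of Theorem 1

**The noiseless risk.** Put $M_n=\mathcal T^nM_0$ and $R_n=r(M_n)$. By independence of the episodes, $R_n=\mathbb ER(w_n)$ when $\sigma=0$. By (12) and Lemma 2(a),
$$f_n\le R_n\lesssim f_n+\theta^2\sum_{k+l=n-1}f_k\nu_l. \tag{13}$$
In each term, one index is at least $(n-1)/2$. Lemmas 4 and 5 and (9) therefore give
$$R_n\lesssim\Lambda_n(1+\theta n)^{-\beta}+\theta^2\Lambda_n^2(1+\theta n)^{-1-\alpha}\sum_{k<n}(1+\theta k)^{-\beta}.$$
For $\tau\ge1$ this is the upper bound in (2).

Since $\beta\le1+\alpha$, we have $\theta\sum_{k<n}(1+\theta k)^{-\beta}\lesssim(1+\theta n)^{1+\alpha-\beta}$. So $R_n\asymp f_n$ whenever $\Lambda_n$ is bounded. This proves both bounds in (2) when $\tau$ or $n$ is bounded, and in particular when $\tau\le1$.

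Now let $\tau$ be large. By Lemma 2(c), (9) and Lemma 5, the matrices $\mathcal B^kM_0$ and $\mathcal T^{*l}\Sigma$ are admissible for $k,l\ge1$. Hence (12) gives
$$R_n\gtrsim\sum_{k,l\ge1,\ k+l=n-1}f_k\nu_l. \tag{14}$$
For $n\ge8$, the terms with $k\le n/2$ sum to at least $c\,\Xi_n\bar\nu_n$. Those with $l\le n/2$ sum to at least $c\,n^{-\beta}\Lambda_n$, by Lemma 4 and $\nu_1\asymp\nu_0$. This proves (2) for $\sigma=0$.

Summing (13) and (14) over time also gives
$$\sum_{k<n}R_k\asymp\Lambda_n\Xi_n\qquad(\tau\ge1). \tag{15}$$
For the lower bound, keep the terms with $1\le k,l\le n/3$ in (14). When $\Lambda_n$ is bounded, use $R_k\ge f_k$.

**Label noise.** Condition on the stream. The error is its noiseless value plus a centered vector. A task with $\psi=\psi(H)$ changes the covariance $\mathsf C$ of that vector by
$$\mathsf C\leftarrow\psi\mathsf C\psi+\sigma^2H^\dagger(I-\psi)^2,\qquad H^\dagger(I-\psi)^2\asymp h(I-\psi^2).$$
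If $\Psi$ is the product of all task matrices so far, then $I-\Psi\Psi^\top$ obeys the same recursion with source $I-\psi^2$. Thus $\mathsf C\asymp\sigma^2h(I-\Psi\Psi^\top)$. The noise therefore adds a risk of order $\sigma^2h\,r(I-\mathcal T^nI)$, which is $\lesssim\sigma^2h$.

For large $\tau$, Lemma 2(c) and $Q\lesssim\Sigma$ give
$$r(I-\mathcal T^nI)\ge r(I-\mathcal TI)\gtrsim q(I-\mathcal TI)\ge p-C\tau^{-2}\gtrsim1 .$$
For bounded $\tau$, Lemma 1(b) gives
$$r(I-\mathcal T^nI)=\sum_{k<n}r\big(\mathcal T^k(I-\mathcal TI)\big)\gtrsim\theta\sum_{k<n}\kappa_k\gtrsim\min\{1,\theta n\}.$$
Finally, if $\theta n<1$, the noiseless risk is of order one and already dominates $\sigma^2h$. ∎

### A.7 Proof of Theorem 2

(i) The expected risk is continuous on $s\in[0,\infty]$ by dominated convergence, so a minimizer exists. Formula (2) also holds at $s=0$. Put
$$\bar\tau=\min\Big\{1,\big(N/(\sigma^2n^\beta)\big)^{1/(1+\beta)}\Big\}.$$
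Then $\sigma^2\bar\tau/N\le(\bar\tau n)^{-\beta}$, with equality if $\bar\tau<1$. Since $\sigma\le1$, the product $\bar\tau n$ is large when $n$ is large. The choice $s=\bar\tau/N$ thus has risk of order $(\bar\tau n)^{-\beta}$.

Let $\tau$ correspond to a minimizer. If $\tau\le\bar\tau$, then $(1+\tau n)^{-\beta}\lesssim(\bar\tau n)^{-\beta}$, so $\tau\gtrsim\bar\tau$.

For the reverse bound there are two cases. If $\bar\tau<1$, then $\sigma^2\tau/N\lesssim\sigma^2\bar\tau/N$. If $\bar\tau=1$, then (2) forces $\Lambda_n\lesssim1$, which for large $n$ means $\tau\lesssim1$.

Thus $\tau\asymp\bar\tau$. For large $N$ this implies $h<1$, so $s^\star=\tau/N$. Both claims follow by substitution.

(ii) Substitute $\Lambda_n=n^\alpha$ in (2) and use $\Xi_n\ge n^{1-\beta}$. The risk is of order $\Xi_nn^{-1/a}$.

(iii) By (11), the progress equals $\sum_{k<n}\langle D,M_k\rangle$. Here $q(M_0)=0$, and $q(M_k)\lesssim\tau^{-2}R_{k-1}$ for $k\ge1$. By Lemma 1(b) and (c), the sum is of order $\tau^{-1}\sum_{k<n}R_k$. Apply (15). ∎

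### A.8 Proof of Theorem 3

(i) Let $v_k=w_k-w^\star$ and $S_j=\sum_{i=0}^jB^i$. Since $v_k=Bv_{k-1}+\Delta_kv_{k-1}$,
$$\bar w_n-w^\star=\frac1n\sum_{k=1}^nB^kv_0+\frac1n\sum_{k=0}^{n-1}S_{n-1-k}\Delta_{k+1}v_k .$$
The terms of the second sum are martingale differences. Put $Y_j=S_j^\top\Sigma S_j$. Lemma 3 and the triangle inequality give
$$\mathbb ER(\bar w_n)\asymp n^{-\beta}+n^{-2}\sum_{k<n}\langle Y_{n-1-k},\mathcal NM_k\rangle,\qquad r(Y_j)=\|S_j\Sigma^{1/2}\|_\Sigma^2\asymp(1+j)^{1-\alpha}.$$
Lemma 2(a) and (15) prove the upper bound.

For the lower bound we may assume that $\Lambda_n$ is large, since otherwise the term $n^{-\beta}$ suffices. From $S_j=I+S_{j-1}B$ and Lemma 2(c),
$$q(Y_j)=\|S_jQ\|_\Sigma^2\lesssim1+q(\mathcal B^*Y_{j-1})\lesssim1+\tau^{-2}r(Y_{j-1}).$$
So $Y_j$ is admissible for large $j$. Theorem 1 gives $R_{k-1}\asymp R_k$, so $M_k$ is admissible for $k\ge1$. Apply Lemma 2(d) to the terms $1\le k\le n/2$, and use (15) together with $R_0\asymp R_1$.

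(ii) The episode matrix becomes $\Phi'=(I+\Phi)/2$. By Lemma 2(b),
$$I-\mathbb E\,\Phi'^\top\Phi'\succeq\tfrac14(A+A^\top)\succeq\tfrac14(I-B^\top B)\gtrsim\Sigma .$$
Thus Lemma 2(a) and (b), and hence Lemma 3, hold for $\Phi'$ with $\theta=1$. Identity (11) now gives $V_n\lesssim1$. The upper bound in Lemma 5 uses only these facts, so it holds with $\Lambda_n$ replaced by $1$. Then (13) gives $R_n\asymp n^{-\beta}$. ∎

### A.9 Proof of Proposition 1

We have $1\le\|X\|^2\le2$ and $\|\dot X\|\le2$, which gives (A1). The duration $\ell$ is geometric and independent of the vectors $Z_1,Z_2,\dots$ used in the episode. Direct integration gives
$$\Sigma=e_\circ e_\circ^\top+\tfrac23(1-\pi)\Sigma_Z .$$
Since $[u]\le|\langle u,e_\circ\rangle|+3\max_{k<\ell}|\langle u,Z_k\rangle|$, we get $\mathbb E\,\ell^6[u]^4\lesssim(\mathbb E\ell^7)\|u\|_\Sigma^4$. This is (A2).

Let $u,v\perp e_\circ$. With probability $\pi$ we have $\ell=1$ and $U=I$. Writing the variance as half the mean squared difference of two independent copies gives
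$$\operatorname{Var}\langle u,Uv\rangle\ge\pi\,\mathbb E\langle u,(U-I)v\rangle^2\gtrsim\mathbb E\big[\langle u,(U-I)v\rangle^2\mid\ell=3\big].$$

Condition on $\ell=3$, and put $\omega=Z_2Z_1^\top-Z_1Z_2^\top$. The episode traverses the flat triangle with vertices $e_\circ$, $e_\circ+Z_1$, $e_\circ+Z_2$. Its area is $\|\omega\|/2\le1/2$.

Equation (1) is parallel transport on the unit sphere along the radial projection of this triangle. The projection has Jacobian between $2^{-3/2}$ and $1$, so the spherical triangle has area $\Omega\asymp\|\omega\|$, with $\Omega\le1/2$. By Gauss–Bonnet, $U$ rotates $\operatorname{span}(Z_1,Z_2)$ by $\Omega$ and fixes its orthogonal complement in $e_\circ^\perp$:
$$U-I=\pm\frac{\sin\Omega}{\|\omega\|}\,\omega-\frac{1-\cos\Omega}{\|\omega\|^2}\,\omega^\top\omega .$$
Both fractions are bounded below by a positive constant. If $\omega=0$, then $U=I$.

Exchanging $Z_1$ and $Z_2$ replaces $U$ by $U^\top$. Hence the cross term in $\langle u,(U-I)v\rangle^2$ has mean zero, and
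$$\mathbb E\langle u,(U-I)v\rangle^2\gtrsim\mathbb E\langle u,\omega v\rangle^2+\big(u^\top\mathbb E[\omega^\top\omega]v\big)^2 .$$

For $S\succeq0$, let $\operatorname{Gr}(S)=(u^\top Su)(v^\top Sv)-(u^\top Sv)^2$. This Gram determinant is increasing in $S$. Independence gives
$$\mathbb E\langle u,\omega v\rangle^2=2\operatorname{Gr}(\Sigma_Z),\qquad\mathbb E\,\omega^\top\omega=2\Sigma',\qquad\Sigma'=(\operatorname{tr}\Sigma_Z)\Sigma_Z-\Sigma_Z^2 .$$
Moreover $\lambda_2(\Sigma_Z)\Sigma_Z\preceq\Sigma'\preceq\Sigma_Z$. The variance is therefore at least a constant times
$$\operatorname{Gr}(\Sigma')+(u^\top\Sigma'v)^2=(u^\top\Sigma'u)(v^\top\Sigma'v)\gtrsim\|u\|_\Sigma^2\|v\|_\Sigma^2 .$$
This is (A3). ∎

## B Related Work

The closest work is Xu and Harish (2026), which poses the training-time question and identifies the near conservation of error length under dense overtraining. Their paired guarantee covers nonlinear models, which we do not treat. Their counterexample concerns one fixed transition and is consistent with Theorem 2. That very large gains slow an adaptive filter goes back to Sondhi and Mitra (1976). Theorem 1 determines the effect on prediction when the covariance has no dimension-free spectral gap.

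Power-law rates for SGD on independent samples are known (Berthier et al., 2020; Varre et al., 2021; Lin et al., 2024; De Sa et al., 2026). Paquette et al. (2021) and Velikanov et al. (2023) describe the loss through renewal equations. Under a spectral closure assumption, the latter obtain the exponents $\beta$ and $2-1/a$. Their prefactors involve the first and second inverse powers of a fixed stability margin, which are the counterparts of $\Lambda_n$ and $\Lambda_n^2$ in (2). In our setting, continuity of the stream drives that margin to zero as the sampling rate grows. The bounds here remain uniform as it vanishes, apply at each time, and need no closure assumption.

Steinerberger (2020) showed that random reflections preserve the distance to the solution of a linear system while their average converges. This is the closest precedent for Theorem 3(i). Indeed, turning a rank-one task through half a circle has a reflection as its holonomy. The midpoint rule in Theorem 3(ii) is Krasnoselskii–Mann averaging, which also underlies the Lookahead optimizer (Zhang et al., 2019).

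Bresler et al. (2020) study least squares with Markovian data in terms of the mixing time. Evron et al. (2025) and Karpel and Soudry (2026) analyze continual regression on discrete task sequences. Demidovich and Richtárik (2026) study how much optimization to spend on noisy batches when the true parameter drifts. The slowdown and divergence in Theorem 2(ii) occur with a fixed parameter and noiseless labels.
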